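\documentclass[11pt,twoside]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{lmodern,amssymb,amsfonts,amsmath,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Hess}{Hess}

\begin{document}

\title[Bakry-Emery calculus with a multiplicative term]{A sign argument for Bakry-Emery calculus with a multiplicative term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roberto and Zegarlinski characterised the $\Gamma_2$-condition for $|\nabla f|^2+W^2f^2$ by a commutation bound and by a local Poincar\'e-type inequality. Under the usual smoothness convention of $\Gamma_2$ calculus, we read the whole equivalence off the sign of one derivative, with no Taylor expansion. As a complement, we remove the convention for smooth compactly supported test functions, when the potential and $W^2$ are smooth and $W^2$ lies in the $\mathbb{L}_2$ domain of the generator.
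\end{abstract}

\maketitle

The purpose of this note is to give a short proof of the main theorem of Roberto and Zegarlinski \cite[Theorem 1]{RZ}, which carries the Bakry-Emery criterion \cite{BE} over to a \emph{carr\'e du champ} with a term of order zero.

We keep the framework of \cite{RZ}. Let $U \colon \mathbb{R}^n \to \mathbb{R}$ be twice differentiable and such that $\mu(dx)=e^{-U(x)}dx$ has mass one, and let $(Q_t)_{t \geq 0}$ be the Markov semi-group generated by $L=\Delta-\nabla U\cdot\nabla$. For a symmetric bilinear map $B$, write $B(f)$ for $B(f,f)$. The classical forms of the theory are
$$
\Gamma(f)=\tfrac12 L(f^2)-fLf=|\nabla f|^2, \qquad \Gamma_2(f)=\tfrac12 L\Gamma(f)-\Gamma(f,Lf).
$$
Given a smooth enough $W \colon \mathbb{R}^n \to \mathbb{R}_+$, their counterparts in \cite{RZ} are
$$
\Gamma^W(f,g):=\Gamma(f,g)+W^2fg, \qquad \Gamma_2^W(f):=\tfrac12 L\Gamma^W(f)-\Gamma^W(f,Lf).
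$$

The test functions of \cite{RZ} are only described as \emph{smooth enough}. We give these words their customary meaning, namely that one may differentiate along the semi-group. Precisely, the class of test functions is stable under $Q_t$ and, for $B(f,g)=fg$ and for $B=\Gamma^W$, each map $(s,r)\mapsto Q_s(B(Q_rf))(x)$ is $\mathcal{C}^1$ on $[0,\infty)^2$, with derivatives computed from $\partial_sQ_s=Q_sL$ and $\partial_rQ_r=LQ_r$. Thus
\begin{equation}\label{eq:rule}
\frac{d}{ds}\,Q_s\big(B(Q_{t-s}f)\big)=Q_s\big(LB(g)-2B(g,Lg)\big), \qquad g:=Q_{t-s}f .
\end{equation}
The proof in \cite{RZ} applies this rule to the same two forms.

For $W=0$ the theorem below is classical, see \cite{BE}, \cite[Chapter 5]{ane} and \cite[Theorem 4.7.2]{BGL}, and the interpolation in \eqref{eq:rule} is that of Bakry and Emery. Monmarch\'e \cite[Lemmas 1 and 2]{Mon} uses it for general functionals; his computations give the equivalence of $(i)$ and $(ii)$ and adapt directly to the step from $(ii)$ to $(iii)$. The laborious step is the return from $(iii)$ to $(i)$, because the two sides of $(iii)$ agree to first order at $t=0$. In \cite{RZ}, following the classical proof, the three terms of $(iii)$ are each expanded to second order and $\Gamma_2^W$ is reassembled from the coefficients.

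We show that this step needs no computation of its own: the derivative that proves the direct implications also proves both converses. Two earlier ideas are close to this. For $W=0$, Ambrosio, Gigli and Savar\'e \cite[Section 2.2]{AGS} reduce the various forms of the $\Gamma_2$-condition to a differential inequality for a scalar interpolation. Turning the failure of a curvature bound at a point into a violation at small scales is familiar in Riemannian geometry, see \textit{e.g.}\ \cite{vRS}.

\begin{theorem}[Roberto-Zegarlinski]\label{th:main}
Fix $\rho\in\mathbb{R}$. Let $f$ range over the smooth enough functions, in the above sense, and $t$ over $[0,\infty)$. Then each of these three properties implies the other two.

\medskip
$(i)$ For every $f$, $\ \Gamma_2^W(f)\geq\rho\,\Gamma^W(f)$.

\medskip
$(ii)$ For every $f$ and $t$,
$$
\Gamma^W(Q_tf)\leq e^{-2\rho t}Q_t(\Gamma^W(f)).
$$

$(iii)$ For every $f$ and $t$,
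$$
Q_t(f^2)-(Q_tf)^2+2\int_0^tQ_s\big(W^2(Q_{t-s}f)^2\big)\,ds\leq\frac{1-e^{-2\rho t}}{\rho}\,Q_t(\Gamma^W(f)).
$$
\end{theorem}

\begin{remark}
The constant in $(iii)$ equals $2\int_0^te^{-2\rho(t-s)}ds$, which also defines it for $\rho=0$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{th:main}]
Put $R:=\Gamma_2^W-\rho\,\Gamma^W$. Given $f$, a point $x$ and $0\leq s\leq t$, let
$$
\Psi_t(s):=e^{-2\rho s}Q_s\big(\Gamma^W(Q_{t-s}f)\big)(x),
\quad\text{so that}\quad
\Psi_t'(s)=2e^{-2\rho s}Q_s\big(R(Q_{t-s}f)\big)(x)
$$
by \eqref{eq:rule}. For $B(f,g)=fg$, the same rule gives $Q_t(f^2)-(Q_tf)^2=2\int_0^tQ_s(\Gamma(Q_{t-s}f))\,ds$. At the point $x$, the inequalities $(ii)$ and $(iii)$ therefore read
\begin{equation}\label{eq:read}
\Psi_t(0)\leq\Psi_t(t)
\qquad\text{and}\qquad
2\int_0^te^{2\rho s}\,\Psi_t(s)\,ds\leq2\int_0^te^{2\rho s}\,\Psi_t(t)\,ds .
\end{equation}

If $(i)$ holds, then $\Psi_t$ is non-decreasing, so both inequalities hold.

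If $(i)$ fails, choose $f$ and $x$ with $R(f)(x)<0$. By continuity, $Q_s(R(Q_rf))(x)<0$ for all small $s,r\geq0$. For small $t>0$, $\Psi_t$ is then strictly decreasing on $[0,t]$, so both inequalities fail.
\end{proof}

\bigskip

The rest of the note is a complement, on which Theorem \ref{th:main} does not depend. It concerns a question that \cite{RZ} leaves aside. Rule \eqref{eq:rule} involves the behaviour of $U$ and $W$ at infinity and can be hard to check; for the form $W^2f^2$, Qiu \cite[(3.2)]{Qiu} makes it an explicit hypothesis. We show that, for smooth coefficients, it can be replaced by the standing assumption of \cite{RZ} that $W^2$ is in the domain of $L$, understood in $\mathbb{L}_2(\mu)$.

Here the explicit form of $R=\Gamma_2^W-\rho\,\Gamma^W$ is needed. With $V:=W^2$ and $|\Hess g|$ the Hilbert-Schmidt norm, the product rule gives
\begin{equation}\label{eq:R}
R(g)=|\Hess g|^2+(\nabla g)^T(\Hess U)\nabla g+(V-\rho)|\nabla g|^2+2g\,\nabla V\cdot\nabla g+\big(\tfrac12LV-\rho V\big)g^2 .
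\end{equation}

\begin{proposition}\label{prop:cc}
Suppose that $U$ and $W^2$ are $\mathcal{C}^\infty$. In $(i)$, $(ii)$ and $(iii)$, let $f$ range over $\mathcal{C}_c^\infty(\mathbb{R}^n)$, without assuming the smoothness convention. Then each of $(ii)$ and $(iii)$ implies $(i)$. If moreover $W^2$ lies in the domain of $L$ in $\mathbb{L}_2(\mu)$, the three properties are equivalent.
\end{proposition}

\begin{example}
Let $\mu$ be the standard Gaussian measure and $W^2=1+|x|^2$, so that all the hypotheses of Proposition \ref{prop:cc} are met. For $\rho=-1$, \eqref{eq:R} becomes
$$
R(g)=|\Hess g|^2+(3+|x|^2)|\nabla g|^2+4g\,x\cdot\nabla g+(n+1)g^2 .
$$
Hence the three properties hold if and only if $(n+1)(3+|x|^2)\geq4|x|^2$ for all $x$, that is, $n\geq3$. (This example comes from \cite{RZ}, where the range $n\geq2$ should read $n\geq3$.)
\end{example}

\begin{proof}[Proof of Proposition \ref{prop:cc}]
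We use the following standard facts, for which \cite[Chapters 1 and 3]{BGL} is a general reference. Since $\mu$ is finite, the diffusion $(X_s)$ generated by $L$ does not explode. Functions in the domain of $L$ have their gradient in $\mathbb{L}_2(\mu)$. For $f\in\mathcal{C}_c^\infty$, the function $(r,y)\mapsto Q_rf(y)$ is a smooth solution of $\partial_r g=Lg$ on $[0,\infty)\times\mathbb{R}^n$, with $\|Q_rf\|_\infty\leq\|f\|_\infty$ and $\|\nabla Q_rf\|_{\mathbb{L}_2(\mu)}\leq\|\nabla f\|_{\mathbb{L}_2(\mu)}$.

The formula for $Q_t(f^2)-(Q_tf)^2$ used above is now It\^o's isometry for the bounded martingale $(Q_{t-s}f(X_s))_{s\leq t}$. So $(ii)$ and $(iii)$ still read \eqref{eq:read}, where $\Psi_t$ takes values in $[0,\infty]$ and $\Psi_t(t)$ is finite.

Suppose first that $R(f)(x)<0$. Choose $\chi\in\mathcal{C}_c^\infty$ with $0\leq\chi\leq1$ and $\chi=1$ near the support of $f$, and define $\Phi_t$ like $\Psi_t$, with $\chi\Gamma^W$ in place of $\Gamma^W$. Thanks to the compact support, It\^o's formula gives
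$$
\Phi_t'(s)=e^{-2\rho s}Q_sh_{t-s}(x), \qquad h_r:=(L-\partial_r-2\rho)\big(\chi\,\Gamma^W(Q_rf)\big),
$$
and $h_r\to h_0=2R(f)$ uniformly as $r\to0$. Hence, for small $t>0$, $\Phi_t$ is strictly decreasing and
$$
\Psi_t(s)\geq\Phi_t(s)>\Phi_t(t)=\Psi_t(t), \qquad 0\leq s<t .
$$
Both inequalities in \eqref{eq:read} fail, which proves the first assertion.

Suppose now that $(i)$ holds and that $V=W^2$ is in the domain of $L$, so that $V,|\nabla V|\in\mathbb{L}_2(\mu)$. We combine Bakry's self-improvement idea (cf.\ \cite[Lemma 5.4.4]{ane}) with a cut-off argument of the kind used for $\mathbb{L}_1$ uniqueness in \cite{Li}. Given a smooth $g$ and a point $y$, apply $(i)$ to a test function that is affine near $y$ and has the same value and gradient as $g$ there. By \eqref{eq:R}, this yields $R(g)\geq|\Hess g|^2$.

Fix $f\in\mathcal{C}_c^\infty$ and $t>0$. For $r\in[0,t]$ set $g:=Q_rf$ and $w:=e^{2\rho r}\Gamma^W(g)-Q_r(\Gamma^W(f))$. Then $w=0$ at $r=0$, and
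$$
\partial_rw=Lw-2e^{2\rho r}R(g)\leq Lw-2e^{2\rho r}|\Hess g|^2,
\qquad
|\nabla w|\leq2e^{2\rho r}|\nabla g|\,|\Hess g|+E,
$$
where
$$
E:=e^{2\rho r}\big(g^2|\nabla V|+2V|g|\,|\nabla g|\big)+|\nabla Q_r(\Gamma^W(f))| .
$$
By the Cauchy-Schwarz inequality, $E$ is bounded in $\mathbb{L}_1(\mu)$ uniformly in $r\in[0,t]$. Let $\eta$ be smooth and convex, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\eta'\leq1$. For $k\geq1$, let $\chi_k\in\mathcal{C}_c^\infty$ satisfy $0\leq\chi_k\leq1$, $|\nabla\chi_k|\leq1/k$ and $\chi_k=1$ on the ball of radius $k$ about the origin. Integrating by parts, dropping the non-positive term containing $\eta''$, and using $4ab-2b^2\leq2a^2$, we get
\begin{align*}
\frac{d}{dr}\int\chi_k^2\,\eta(w)\,d\mu
&\leq\int\eta'(w)\Big(2\chi_k|\nabla\chi_k|\,|\nabla w|-2e^{2\rho r}\chi_k^2|\Hess g|^2\Big)d\mu\\
&\leq\int\Big(2e^{2\rho r}|\nabla\chi_k|^2|\nabla g|^2+2|\nabla\chi_k|\,E\Big)d\mu\leq\frac{C}{k},
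\end{align*}
with $C$ independent of $k$ and $r$. Integrate over $[0,t]$ and let $k\to\infty$. By Fatou's lemma $\int\eta(w)\,d\mu=0$ at time $t$, so $w\leq0$ at that time, which is $(ii)$. Finally, applying $e^{-2\rho s}Q_s$ to $(ii)$ at time $t-s$ gives $\Psi_t(s)\leq\Psi_t(t)$, and $(iii)$ follows in its form \eqref{eq:read}.
\end{proof}

\end{document}
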